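# WHEN BAYES CONSISTENCY IMPLIES MAXIMUM LIKELIHOOD CONSISTENCY: GAUSSIAN AND LOG-LIPSCHITZ MODELS OF ARBITRARY DIMENSION

Claude

*Autonomous unpublished manuscript*

Strasser (1981) deduced consistency of posterior distributions from consistency of approximate maximum likelihood estimates. We obtain a converse, in the form of a dimension-free risk inequality. It holds for Gaussian shift models with an arbitrary compact parameter set, and for compact models whose log likelihood is Lipschitz in Hellinger distance. For any prior and $0<\epsilon\le1$, the average squared error of maximum likelihood from $(1+\epsilon)n$ observations is at most $C/\epsilon$ times the sum of two terms, where $C$ is absolute or depends only on the Lipschitz constant. The first term is the squared error of the posterior from $n$ observations. The second is the squared Wasserstein distance between the prior and the marginal law of the estimate. If a compact group acts transitively on such a model and the prior is invariant, the second term can be dropped. The two methods then have the same critical sample size for consistency. The order $1/\epsilon$ is optimal, and boundedness of the likelihood ratios cannot replace the Lipschitz condition.

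*AMS 2020 subject classifications.* 62F12, 62F15, 62C15, 62C20.

*Key words and phrases.* Maximum likelihood, posterior consistency, transformation models, recovery thresholds, transportation inequalities.

## 1. Introduction.

Let $\{P_\theta:\theta\in\Theta\}$ be a family of probability measures on $(\mathscr X,\mathscr A)$, with densities $h_\theta$ relative to a σ-finite measure $\mu$. The parameter is to be estimated from independent observations, either by maximizing the likelihood or by integrating it against a prior $\pi$.

Building on Wald (1949) and Perlman (1972), Strasser (1981) showed under weak regularity conditions that the success of the first method can itself serve as the hypothesis of a theorem about the second. The reverse implication is false in general; see Schwartz (1965) and, for many failures of maximum likelihood, Le Cam (1990). We ask what must be added to consistency of the posterior in order to recover consistency of maximum likelihood.

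The question is most pressing when the dimension grows with the sample size. For one fixed model of the kind treated below, Wald's argument already gives consistency. It does not say whether maximum likelihood needs as many observations as the Bayes method or vastly more. Maximum likelihood can have a suboptimal rate (Birgé and Massart, 1993; Chatterjee, 2014). Yet in several symmetric problems it succeeds at exactly the threshold at which any method does. This has been established model by model, for example by Jagannath, Lopatto and Miolane (2020) for spiked tensors, by Corinzia, Penna, Szpankowski and Buhmann (2021) for sparse tensors, and by Ding, Wu, Xu and Yang (2023) for planted matchings.

We show that in Gaussian and log-Lipschitz models there is a single obstruction. Draw $\theta$ from $\pi$, draw a sample, and compute the maximum likelihood estimate. If the estimate is to be close to $\theta$, its marginal law must be close to $\pi$. Theorem 2.2 says that this necessary condition is also sufficient, provided the posterior is accurate on a slightly smaller sample. No condition on entropy, convexity or prior mass is used.

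When a compact group acts transitively, the marginal law is correct by symmetry. Suppose, for instance, that $P_\theta=N(\theta,I)$ and that $\Theta$ is any orbit of any compact group of orthogonal matrices. Theorem 2.3 shows that for $n<N$ the maximum likelihood estimate $T_N$ from $N$ observations satisfies

$$\sup_\theta E_\theta|T_N-\theta|^2\ \le\ \frac{2}{1-\sqrt{n/N}}\ \inf_{S_n}\sup_\theta E_\theta|S_n-\theta|^2,$$

where $S_n$ ranges over all estimates from $n$ observations. So in all these models maximum likelihood attains the optimal threshold for consistency, leading constant included, and one need not know the threshold to conclude this. Without symmetry, the same argument shows that no competitor using a fixed fraction fewer observations improves on maximum likelihood everywhere by more than a constant factor.

The closest general results that we know concern least squares. Chatterjee (2014) expressed its risk over a convex set through local Gaussian widths and proved admissibility up to a constant. Chen, Guntuboyina and Zhang (2017) made that constant explicit. Prasadan and Neykov (2024) related rate optimality over convex sets to the variation of the local widths. Kur, Putterman and Rakhlin (2023) showed for convex classes that suboptimality must come from bias. They also gave a fixed point proof of Chatterjee's theorem and a weaker admissibility statement without convexity. Zadik (2026) compared maximum likelihood and Bayes risks after integration over all noise levels. These comparisons hold up to constant factors and do not locate a threshold.

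Our proofs use Talagrand's (1996) transportation inequality and a sequential coupling in the manner of Marton (1996) and Samson (2007). Controlling a data-dependent choice by mutual information is familiar from Russo and Zou (2016). The step we believe to be new is to pass the estimate, transported to the prior, through an independent copy of the Bayes experiment. The result is a point that can be substituted for the true parameter at a small cost in entropy.

## 2. The results.

Throughout, $\Theta$ is a compact metric space and $(\mathscr X,\mathscr A)$ is a standard Borel space. The densities $h_\theta(x)$ are positive, jointly measurable and continuous in $\theta$. For a sample $\mathbf x$ of any length put $\ell_\theta(\mathbf x)=\sum_i\log h_\theta(x_i)$. The Hellinger distance is normalized by $H^2(p,q)=1-\int\sqrt{pq}\,d\mu$.

We consider two kinds of model, each with its natural pseudodistance $d$.

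**Regularity conditions.**

(1) *Gaussian models.* $\Theta\subset\mathbb R^p$, $P_\theta=N(\theta,I)$, and $d(t,u)=|t-u|$.

(2) *Models with bounded likelihood ratios.* One observation $x=(x^1,\dots,x^m)$ has $m\ge1$ independent components, $h_\theta(x)=\prod_e h_{\theta,e}(x^e)$, and
$$d(t,u)^2=\sum_e H^2(h_{t,e},h_{u,e}).$$
The function
$$\Delta(t,u,x)=\sum_e\Big(\log\frac{h_{t,e}(x^e)}{h_{u,e}(x^e)}\Big)^2$$
is bounded.

(3) *Lipschitz condition.* In a model of type (2), $\Delta(t,u,x)\le\kappa\, d(t,u)^2$ for all $t,u,x$.

For $m=1$, condition (2) puts no product structure on the observations. None of our constants depends on $p$, on $m$, or on the bound for $\Delta$. Under (1) the sample mean is sufficient, so we also admit any real sample size $n>0$, meaning one observation from $N(\theta,n^{-1}I)$.

**DEFINITION 2.1.** For a $\Theta$-valued estimate $T$ based on $N$ observations $\mathbf X$, the *risk* and the *likelihood deficit* are
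$$R(T,\theta)=E_\theta\, d(T,\theta)^2,\qquad \gamma(T,\theta)=\frac1N E_\theta\Big[\max_t\ell_t(\mathbf X)-\ell_T(\mathbf X)\Big].$$
Their averages under a prior $\pi$ are $R(T,\pi)$ and $\gamma(T,\pi)$. The *marginal law* of $T$ is $\pi_T=\int P_\theta^N(T\in\cdot)\,\pi(d\theta)$. The *drift* $w(T,\pi)$ is the Wasserstein distance between $\pi_T$ and $\pi$, that is, the minimum of $(E\,d(\tau,\tau')^2)^{1/2}$ over all couplings of $\tau\sim\pi_T$ and $\tau'\sim\pi$. Finally, with $F_{n,\mathbf x}$ the posterior from $n$ observations, the *posterior error* $b_n(\pi)$ is given by
$$b_n(\pi)^2=\iiint d(t,\theta)^2\,F_{n,\mathbf x}(dt)\,P_\theta^n(d\mathbf x)\,\pi(d\theta).$$

Maximum likelihood estimates have $\gamma=0$. A small deficit is a version in the mean of the approximate maximum likelihood (AML) property used by Perlman and Strasser.

Given the data, the parameter and a draw from the posterior are independent and identically distributed. Hence every estimate $S$ based on $n$ observations satisfies

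$$b_n(\pi)^2\le4R(S,\pi),\qquad\text{and under (1)}\qquad b_n(\pi)^2\le2R(S,\pi).\tag{2.1}$$

The first bound is the triangle inequality. The second holds because $b_n(\pi)^2$ is twice the risk of the posterior mean, and it allows $S$ to take values in $\mathbb R^p$. In particular,
$$R(T,\pi)\ge\max\{w(T,\pi)^2,\ b_N(\pi)^2/4\}.$$
The main theorem reverses this inequality, with $b_n$ in place of $b_N$.

**THEOREM 2.2.** *Let $0<n<N$, let $\pi$ be any prior, and let $T$ be any $\Theta$-valued estimate based on $N$ observations. Write $R=R(T,\pi)$, $\gamma=\gamma(T,\pi)$, $w=w(T,\pi)$ and $b_n=b_n(\pi)$. Under condition* (1),

$$R\le\frac{(b_n+w)^2+2\gamma}{1-\sqrt{n/N}}.\tag{2.2}$$

*Under conditions* (2) *and* (3),

$$R\le\frac N{N-n}\Big\{(32\kappa+2)(b_n+w)^2+4\gamma\Big\}.\tag{2.3}$$

All proofs not given on the spot are in Section 3. In the presence of symmetry the theorem has a pointwise form.

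**Conditions of invariance.**

(4) A compact metrizable group $G$ acts continuously on $\Theta$ and measurably on $\mathscr X$, and $g$ maps $P_\theta$ to $P_{g\theta}$. The functions $d(t,u)$, $h_t(x)/h_u(x)$ and, in case (2), $\Delta(t,u,x)$ are unchanged when $g$ is applied to all their arguments.

(5) *Averaged Lipschitz condition.* In a model satisfying (2) and (4), $G$ is transitive on $\Theta$. For some $\theta_0$, with stabilizer $G_0$, there is a measurable function $\Delta^*(u,x)$, invariant under $x\mapsto gx$, such that for all $u,x$
$$\int_{G_0}\Delta(\theta_0,gu,x)\,dg\le\Delta^*(u,x),\qquad\int\Delta^*(u,\cdot)\,dP_{\theta_0}\le\kappa\,d(\theta_0,u)^2.$$

Here $dg$ is normalized Haar measure. For transitive models (3) implies (5). The weaker condition is useful when each observation touches only a small part of the parameter.

**THEOREM 2.3.** *Assume* (4). *Fix $\theta\in\Theta$ and let $\pi$ be the invariant probability on the orbit $G\theta$. Then* (2.2) *holds under* (1), *and* (2.3) *holds under* (2) *and* (3), *with*
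$$R=R(T,\theta),\qquad\gamma=\gamma(T,\theta),\qquad b_n=b_n(\pi),\qquad w^2=E_\theta\min_{g\in G}d(T,g\theta)^2.$$
*If $G$ is transitive, then $w=0$, and* (3) *may be replaced by* (5).

Thus a maximum likelihood estimate that finds the right orbit is comparable with a Bayes procedure that is told the orbit. Depending on $G$, the orbit may be the norm of a vector, the empirical distribution of its coordinates, or the spectrum of a matrix.

In the transitive case let $M_n$ be the minimax risk from $n$ observations. By (2.1), $b_n^2\le4M_n$, and $b_n^2\le 2M_n$ under (1). This gives the inequality in the introduction. If also $M_n\le CM_N$ for some $n\le N/2$, then maximum likelihood is minimax up to a factor depending only on $C$ and, in case (2), on $\kappa$.

Next let the model, the sample sizes and a scale $\delta>0$ vary along a sequence. Call estimates *consistent* if $\sup_\theta R(T,\theta)=o(\delta^2)$, and *AML* if $\sup_\theta\gamma(T,\theta)=o(\delta^2)$. Call the posterior consistent if $b_n(\pi)=o(\delta)$.

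**COROLLARY 2.4.** *Consider a sequence of transitive models with their invariant priors. Assume either* (1) *and* (4), *or* (2), (4) *and* (5) *with bounded $\kappa$.*

(i) *If some sequence of estimates from $n$ observations is consistent, so is the posterior from $n$ observations.*

(ii) *If the posterior from $n$ observations is consistent and $\liminf N/n>1$, then every sequence of AML estimates from $N$ observations is consistent.*

**PROOF.** Part (i) is (2.1), and part (ii) follows from Theorem 2.3. □

The following classes of models illustrate the conditions.

(a) *Gaussian orbits.* These include rank-one matrices and tensors of known strength whose factor is a unit vector, a sign vector, or a sparse sign vector with given support size. They include matrices with given singular values. They also include the set of all relabellings of an arbitrary weighted graph.

Suppose that such an orbit lies in the unit sphere and has an all-or-nothing transition at $n_*$, in the sense of Niles-Weed and Zadik (2020). That is, for every $\epsilon\in(0,1)$ the risk of the posterior mean tends to 1 at $(1-\epsilon)n_*$ and to 0 at $(1+\epsilon)n_*$. Then the average risk of maximum likelihood tends to 2 and to 0 at the same two sample sizes. The second limit follows from Corollary 2.4. The first holds because the posterior mean then tends to zero in $L^2$, which forces $E\langle T,\theta\rangle\to0$.

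(b) *Binary arrays.* Let the components be Bernoulli variables whose vector of means ranges over any compact subset of $[c,1-c]^m$. For means $a,a'$ the log likelihood ratio is at most $|a-a'|/c$ in modulus, and $H^2\ge(a-a')^2/2$. So (3) holds with $\kappa=2/c^2$.

(c) *Synchronization.* Let $\Gamma$ be a compact metrizable abelian group and $\Theta=G=\Gamma^v$. One observation is $(i,j,\theta_i-\theta_j+\zeta)$, where $(i,j)$ has any fixed law and the independent error $\zeta$ has a positive continuous density $\varphi$. Suppose that
$$\sup_y\log^2\{\varphi(y-a)/\varphi(y)\}\le\kappa H^2(\varphi(\cdot-a),\varphi),\qquad a\in\Gamma.$$
Such a $\kappa$ exists for every positive $\varphi$ on a finite group, and for the von Mises densities. Then (5) holds with $m=1$, $\theta_0=0$ and $\Delta^*=\kappa H^2(\varphi(\cdot-u_i+u_j),\varphi)$. The constant depends neither on $v$ nor on the law of $(i,j)$.

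(d) *Block models.* Let $\theta$ assign $v$ vertices to blocks of prescribed sizes, each at least $\max(2,cv)$. One observation is a uniformly chosen ordered pair of distinct vertices, together with a Bernoulli variable whose mean lies in $[c,1-c]$ and is a known function of the two blocks. Every orbit of $G_0$ on pairs has probability at least $c^2/2$. So (5) holds with $m=1$, $\kappa=4/c^4$ and $\Delta^*=\kappa\, d(\theta_0,u)^2$.

Without symmetry there is still always a prior with zero drift. This has the following consequence.

**COROLLARY 2.5.** *Let $T_N$ be a maximum likelihood estimate from $N$ observations, and let $S$ be any estimate from $n<N$ observations. Under* (1) *there is a $\theta\in\Theta$ with*
$$R(T_N,\theta)\le\frac2{1-\sqrt{n/N}}\,R(S,\theta).$$
*Under* (2) *and* (3) *the same holds with the factor $(128\kappa+8)N/(N-n)$. If* (1) *holds and $\Theta$ is convex, there is a $\theta$ with $R(T_n,\theta)\le\frac{27}2R(S,\theta)$.*

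The last assertion is Chatterjee's admissibility theorem, restricted to compact sets. The factor obtained by Chen, Guntuboyina and Zhang (2017), who also treat unbounded sets and convex penalties, exceeds $10^5$.

The drift cannot be omitted from Theorem 2.2. Under (1), let $\Theta$ consist of the origin and the unit sphere, and let $\pi$ be the point mass at the origin. Then $b_n=0$, whereas the risk of maximum likelihood tends to 1 as $p\to\infty$ with $N$ fixed. The extra observations and some condition beyond (2) are needed as well, even in transitive models.

**THEOREM 2.6.** (i) *Let $0<\epsilon<1/2$. There are Gaussian orbit models in unit spheres, indexed by $n$, for which $\limsup b_n^2\le4\epsilon$ under the invariant prior, while the risk of maximum likelihood tends to 2 both for $N=n$ and for $N=\lfloor(1+\epsilon)n\rfloor$.*

(ii) *Let $N_n\ge n$ be any integers. There are finite transitive models satisfying* (2) *and* (4), *with $m=1$ and all likelihood ratios in $[1/8,8]$, for which $b_n\to0$ under the invariant prior, while the risk of every maximum likelihood estimate from $N_n$ observations tends to $1-2\sqrt2/3>0$.*

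For $N/n=1+\epsilon$, the coefficient of $b_n^2$ in (2.2) is asymptotic to $2/\epsilon$ as $\epsilon\to0$. By (i) it cannot be less than $1/(2\epsilon)$. Letting $\epsilon$ decrease slowly in (i) also shows that Corollary 2.4(ii) fails for $N=n$.

## 3. Proofs.

Write $D(\cdot\|\cdot)$ for Kullback–Leibler divergence, $I(\cdot\,;\cdot)$ for mutual information and $\mathscr L$ for a law. Let $\vartheta\sim\pi$, and given $\vartheta$ let $\mathbf X$ be a sample of size $N$ from $P_\vartheta$. Let $I_j$ be the mutual information between $\vartheta$ and a sample of size $j$. Under (1) or (2) it is finite and nondecreasing in $j$.

Lemmas 3.1 and 3.3 concern two further $\Theta$-valued random elements $\tau,\sigma$, defined jointly with $(\vartheta,\mathbf X)$ and subject only to

$$\sigma\sim\pi,\qquad I(\sigma;(\vartheta,\mathbf X))\le I_n.\tag{3.1}$$

In these lemmas we put
$$R=E\,d(\tau,\vartheta)^2,\qquad r^2=E\,d(\tau,\sigma)^2,\qquad N\gamma=E\Big[\max_t\ell_t(\mathbf X)-\ell_\tau(\mathbf X)\Big].$$

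One identity is used repeatedly. Let $Y$ be a function of $(\vartheta,\mathbf X)$ with conditional density $f_\vartheta$ given $\vartheta$ and marginal density $\bar f$. Then

$$E\,D\big(\mathscr L(Y\mid\sigma)\,\big\|\,f_\sigma\big)=I(\sigma;Y)-I(\vartheta;Y)+E\log\frac{f_\vartheta(Y)}{f_\sigma(Y)}.\tag{3.2}$$

Indeed, the left side equals $I(\sigma;Y)+E\log(\bar f/f_\sigma)(Y)$, and $I(\vartheta;Y)=E\log(f_\vartheta/\bar f)(Y)$. In our applications every term is finite.

**LEMMA 3.1.** *Under* (1) *and* (3.1), *$(1-\sqrt{n/N})\,R\le r^2+2\gamma$.*

**PROOF.** Put $s=\sqrt n$, $\lambda=\sqrt N$ and $Z=\lambda(\bar X-\vartheta)$, where $\bar X$ is the sample mean. Then $Z$ is standard normal and independent of $\vartheta$. Define
$$L_a(t,u,z)=\langle t-u,z\rangle-\tfrac a2|t-u|^2,$$
so that $\ell_t(\mathbf X)-\ell_\vartheta(\mathbf X)=\lambda L_\lambda(t,\vartheta,Z)$.

Apply (3.2) to $Y=s\vartheta+Z$, with $f_t$ the density of $N(st,I)$. By sufficiency $I(\vartheta;Y)=I_n$, and by (3.1) $I(\sigma;Y)\le I_n$. Therefore

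$$K:=E\,D\big(\mathscr L(Y\mid\sigma)\,\big\|\,N(s\sigma,I)\big)\le-s\,EL_s(\sigma,\vartheta,Z).\tag{3.3}$$

Talagrand's (1996) inequality states that any law $Q$ on $\mathbb R^p$ can be coupled with $N(0,I)$ at mean squared distance at most $2D(Q\|N(0,I))$. Apply it conditionally on $\sigma$ to $\tilde Z=Y-s\sigma$. Optimal couplings can be chosen measurably in $\sigma$ (Villani, 2009, Corollary 5.22). On an enlarged probability space we obtain a standard normal vector $Z'$, independent of $\sigma$, with $E|\tilde Z-Z'|^2\le2K$.

Expanding the squares gives
$$L_s(\tau,\vartheta,Z)=L_s(\sigma,\vartheta,Z)+\langle\tau-\sigma,\tilde Z\rangle-\tfrac s2|\tau-\sigma|^2.$$
By (3.3) and the Cauchy–Schwarz inequality,

$$EL_s(\tau,\vartheta,Z)\le-\frac Ks+E\langle\tau-\sigma,Z'\rangle+r\sqrt{2K}-\frac{sr^2}2\le E\langle\tau-\sigma,Z'\rangle.\tag{3.4}$$

The pair $(\sigma,Z')$ has the same law as $(\vartheta,Z)$. Hence

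$$E\langle\tau-\sigma,Z'\rangle-\frac{\lambda r^2}2\le E\max_tL_\lambda(t,\sigma,Z')=E\max_tL_\lambda(t,\vartheta,Z)=EL_\lambda(\tau,\vartheta,Z)+\lambda\gamma.\tag{3.5}$$

Combining (3.4) and (3.5),
$$\frac{\lambda-s}2R=EL_s(\tau,\vartheta,Z)-EL_\lambda(\tau,\vartheta,Z)\le\frac{\lambda r^2}2+\lambda\gamma.\qquad\square$$

The expected maximum in (3.5) measures overfitting and may be arbitrarily large. It cancels without ever being estimated, which is why no entropy condition appears. For models of type (2) we need a substitute for Talagrand's inequality that preserves this cancellation.

**LEMMA 3.2.** *Let $\sigma,\tau,\xi_1,\dots,\xi_J$ be random elements of standard Borel spaces. Let $p_1,\dots,p_J$ be positive probability densities depending measurably on $\sigma$, and suppose that*
$$K=E\,D\big(\mathscr L(\xi_1,\dots,\xi_J\mid\sigma)\,\big\|\,p_1\otimes\dots\otimes p_J\big)<\infty.$$
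*Let $g_j(x)=g_j(\tau,\sigma,x)$ be bounded and measurable. On an enlarged probability space there are $\xi_1',\dots,\xi_J'$, with conditional law $p_1\otimes\dots\otimes p_J$ given $\sigma$, such that*
$$\sum_jE\big[g_j(\xi_j)-g_j(\xi_j')\big]\le\frac K2+4\sum_jE\Big[g_j(\xi_j)^2+\int g_j^2\,p_j\Big].$$

**PROOF.** Fix $j$, write $p=p_j$ and $g=g_j$, and let $q$ be the conditional density of $\xi_j$ given $(\sigma,\xi_1,\dots,\xi_{j-1})$. Put
$$\alpha=(1-p/q)_+,\qquad\beta=(1-q/p)_+,\qquad\eta=\int\beta p=\int\alpha q,$$
with $\alpha=0$ where $q=0$. Given all the original variables, draw the $\xi_j'$ independently. The law of $\xi_j'$ has a part with density $\beta p+\alpha(\xi_j)\min(p,q)$, and an additional mass $(1-\eta)(1-\alpha(\xi_j))$ at $\xi_j$. Since $\int\min(p,q)=1-\eta$, the total mass is one.

The rules generating $\xi_1',\dots,\xi_{j-1}'$ involve only $\sigma,\xi_1,\dots,\xi_{j-1}$. Given all of these variables, primed and unprimed, $\xi_j$ therefore still has density $q$. Because $(1-\alpha)q=\min(p,q)$, the corresponding conditional density of $\xi_j'$ is
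$$\beta p+\eta\min(p,q)+(1-\eta)\min(p,q)=p.$$
This proves the assertion about the conditional law.

Let $\|\cdot\|$ be the norm of $L^2(p)$, and note that $\eta\le\|\beta\|$. Given the original variables, the expectation of $g(\xi_j)-g(\xi_j')$ is at most
$$\begin{aligned}
(\eta+\alpha(\xi_j))|g(\xi_j)|+\int|g|\beta p+\alpha(\xi_j)\int|g|p
&\le\big(\alpha(\xi_j)+\|\beta\|\big)\big(|g(\xi_j)|+\|g\|\big)\\
&\le\tfrac14\big(\alpha(\xi_j)^2+\|\beta\|^2\big)+4\big(g(\xi_j)^2+\|g\|^2\big).
\end{aligned}$$
By Taylor's formula, $q\log(q/p)-q+p\ge(q-p)^2/(2\max(p,q))$. Integration gives
$$\int\alpha^2q+\|\beta\|^2\le2D(q\|p).$$
Take expectations and sum over $j$. By the chain rule the expected divergences add up to $K$. □

**LEMMA 3.3.** *Assume* (2) *and* (3.1), *and put*
$$V=\frac1N\sum_{i=1}^NE\,\Delta(\tau,\sigma,X_i)+E\int\Delta(\tau,\sigma,x)\,P_\sigma(dx).$$
*Then*
$$R\le2r^2+\frac{4N}{N-n}(4V+\gamma).$$

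**PROOF.** Apply an independent uniform permutation to the observations. This preserves the law of $(\vartheta,\mathbf X)$, condition (3.1), and the numbers $R,r,\gamma,V$. We may thus assume that
$$A=E[\ell_\vartheta(X_i)-\ell_\sigma(X_i)]$$
does not depend on $i$. With $\mathbf X_j=(X_1,\dots,X_j)$, identity (3.2) reads

$$0\le K_j:=E\,D\big(\mathscr L(\mathbf X_j\mid\sigma)\,\big\|\,P_\sigma^j\big)=I(\sigma;\mathbf X_j)-I_j+jA.\tag{3.6}$$

We first bound $A$. Since $I(\sigma;\mathbf X)\le I_n\le I_N$, we have $K_N\le NA$. Apply Lemma 3.2 to the $Nm$ components of $\mathbf X$, with densities $h_{\sigma,e}$ and functions $\log(h_{\tau,e}/h_{\sigma,e})$. It yields a sample $\mathbf X'$ such that $(\sigma,\mathbf X')$ has the law of $(\vartheta,\mathbf X)$ and
$$E[\ell_\tau(\mathbf X)-\ell_\sigma(\mathbf X)]-E[\ell_\tau(\mathbf X')-\ell_\sigma(\mathbf X')]\le\tfrac12NA+4NV.$$
Let $\Phi=E[\max_t\ell_t(\mathbf X)-\ell_\vartheta(\mathbf X)]$, which is finite. The first expectation on the left equals $\Phi-N\gamma+NA$. The second is at most $\Phi$. Consequently

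$$A\le8V+2\gamma.\tag{3.7}$$

Next we show that a small $A$ forces $\sigma$ to be near $\vartheta$. Let $\mathbf U$ consist of the last $k=N-n$ observations. The chain rule, (3.1), and (3.6) with $j=n$ give
$$I(\sigma;\mathbf U\mid\vartheta,\mathbf X_n)\le I(\sigma;(\vartheta,\mathbf X))-I(\sigma;\mathbf X_n)\le nA.$$
The left side is the expected divergence of $\mathscr L(\mathbf U\mid\sigma,\vartheta,\mathbf X_n)$ from $P_\vartheta^k$. Apply the inequality $D(Q\|P)\ge\int f\,dQ-\log\int e^f dP$ with $f=(\ell_\sigma-\ell_\vartheta)/2$. Here
$$\int e^f\,dP_\vartheta^k=\prod_e\big(1-H^2(h_{\sigma,e},h_{\vartheta,e})\big)^k\le\exp\big(-k\,d(\sigma,\vartheta)^2\big).$$
It follows that $nA\ge-kA/2+k\,E\,d(\sigma,\vartheta)^2$. By (3.7),
$$E\,d(\sigma,\vartheta)^2\le\Big(\frac nk+\frac12\Big)(8V+2\gamma)\le\frac{2N}{N-n}(4V+\gamma).$$
Finally, $R\le2r^2+2E\,d(\sigma,\vartheta)^2$. □

**PROOF OF THEOREM 2.2.** Put $\tau=T(\mathbf X)$. Using an optimal coupling, construct $\tau'\sim\pi$ with $E\,d(\tau,\tau')^2=w^2$. Such a coupling exists because $\Theta$ is compact and $d$ is continuous.

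Given all the variables so far, draw a fresh sample $\mathbf Y$ of size $n$ from $P_{\tau'}$, and then draw $\sigma$ from $F_{n,\mathbf Y}$. Then
$$\sigma\sim\pi,\qquad E\,d(\tau',\sigma)^2=b_n^2.$$
Moreover $(\vartheta,\mathbf X)\to\tau'\to\mathbf Y\to\sigma$ is a Markov chain, so
$$I(\sigma;(\vartheta,\mathbf X))\le I(\tau';\mathbf Y)=I_n.$$
Thus (3.1) holds, and Minkowski's inequality gives $r\le b_n+w$.

Under (1), Lemma 3.1 gives (2.2). Under (2) and (3) we have $V\le2\kappa r^2$, and Lemma 3.3 gives (2.3). □

**PROOF OF THEOREM 2.3.** Let $\mathbf X^0$ be a sample of size $N$ from $P_\theta$. Let $T'$ be a measurably chosen point of $G\theta$ nearest to $T=T(\mathbf X^0)$. Draw $g$ independently from Haar measure, and put
$$(\vartheta,\mathbf X,\tau,\tau')=(g\theta,\ g\mathbf X^0,\ gT,\ gT').$$
By (4), $(\vartheta,\mathbf X)$ has the law required above, and $\tau'\sim\pi$. The numbers $R$ and $\gamma$ of the lemmas equal $R(T,\theta)$ and $\gamma(T,\theta)$, and $E\,d(\tau,\tau')^2=w^2$. The lemmas do not require $\tau$ to be a function of $\mathbf X$. Constructing $\sigma$ from $\tau'$ as in the preceding proof therefore gives the first assertion.

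If $G$ is transitive, take $\tau'=\tau$, so that $w=0$ and $r=b_n$. It remains to deduce $V\le2\kappa b_n^2$ from (5).

The conditional law of $\sigma$ given $(\tau,\mathbf X)$ is $Q(\tau,\cdot)$, where
$$Q(t,\cdot)=\int F_{n,\mathbf y}(\cdot)\,P_t^n(d\mathbf y).$$
By (4) this kernel is equivariant. In particular $Q(\theta_0,\cdot)$ is invariant under $G_0$, and $\int d(\theta_0,u)^2\,Q(\theta_0,du)=b_n^2$. For $t=g\theta_0$ and every $x$, averaging over $G_0$ gives
$$\int\Delta(t,u,x)\,Q(t,du)=\int\Delta(\theta_0,u,g^{-1}x)\,Q(\theta_0,du)\le\int\Delta^*(u,x)\,Q(\theta_0,du)=:\psi(x).$$
The function $\psi$ is invariant, so it has the same integral under every $P_t$. By (5) this integral is at most $\kappa b_n^2$. Hence the first term of $V$ is at most $\kappa b_n^2$.

The pair $(\tau,\sigma)$ is exchangeable and $\Delta$ is symmetric in its first two arguments. So the second term of $V$ equals $E\int\Delta(\tau,\sigma,x)\,P_\tau(dx)$, which is at most $E\int\psi\,dP_\tau\le\kappa b_n^2$. □

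**PROOF OF COROLLARY 2.5.** By Scheffé's lemma the kernel $\theta\mapsto P_\theta^N(T_N\in\cdot)$ is continuous in total variation. Since $\Theta$ is compact, it has a stationary distribution $\pi$: take a weak limit point of the Cesàro averages of its iterates. For this prior $w(T_N,\pi)=0$. Theorem 2.2 and (2.1) give the first two assertions for the $\pi$-averages of the risks, and hence at some $\theta$.

Now let $\Theta$ be convex under (1), and let $\Pi$ be the projection onto $\Theta$. We recall the monotonicity property of projections found in Gafni and Bertsekas (1984). For $\theta\in\Theta$, $z\in\mathbb R^p$ and $a>c>0$, put
$$u=\frac{\Pi(\theta+az)-\theta}a,\qquad v=\frac{\Pi(\theta+cz)-\theta}c.$$
The projection inequalities are $\langle z-u,cv-au\rangle\le0$ and $\langle z-v,au-cv\rangle\le0$. Adding them and applying Cauchy–Schwarz gives $(|u|-|v|)(a|u|-c|v|)\le0$. This forces $|u|\le|v|$.

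With $a=n^{-1/2}$ and $c=N^{-1/2}$ we obtain $R(T_n,\theta)\le(N/n)R(T_N,\theta)$ for all $\theta$. Take $N=9n/4$ in the first assertion. The resulting factor is $\frac94\cdot6=\frac{27}2$. □

**PROOF OF THEOREM 2.6.** (i) Put $\rho=2\epsilon$. Since $(1+\epsilon)(1-\rho)<1-\rho/2$, there is a number $c$ with
$$\frac{(1+\epsilon)(1-\rho)^2}{1-\rho/2}<c<1-\rho.$$
Let $J=\lceil e^{cn/2}\rceil$. In $(\mathbb R\oplus\mathbb R^q)^J$, let $\Theta$ consist of the vectors that vanish outside one block and equal $(\sqrt{1-\rho},\sqrt\rho\,u)$ in that block, with $|u|=1$. This is an orbit under permutations of the blocks and orthogonal maps of the spaces $\mathbb R^q$. The dimension $q$ is chosen below. The maximum of $J-1$ independent standard normal variables is $\sqrt{cn}\,(1+o_P(1))$.

From $n$ observations, select the block in which the scalar coordinate of the sample mean is largest. Estimate $\theta$ by $(\sqrt{1-\rho},0)$ in that block and by zero elsewhere. Since $1-\rho>c$, the block is correct with probability tending to one, whatever $q$ is. The risk tends to $\rho$, and (2.1) gives $\limsup b_n^2\le4\epsilon$.

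Let $(y_j,z_j)$ be the blocks of $\sqrt N\bar X$. Maximum likelihood selects the block with the largest score
$$\sqrt{1-\rho}\,y_j+\sqrt\rho\,(|z_j|-\sqrt q).$$
Fix $n$ and let $q\to\infty$. Each $|z_j|-\sqrt q$ converges in law to $N(0,1/2)$. This includes the true block, because the norm of its mean stays fixed. The scores thus converge jointly to independent normal variables of variance $1-\rho/2$. Their means are $\sqrt N(1-\rho)$ for the true block and zero for the others.

In this limit, for $N\le(1+\epsilon)n$, the lower bound on $c$ shows that a false block wins with probability tending to one as $n\to\infty$. Choose $q=q_n$ large enough that the same holds in the model itself, for both stated values of $N$. An estimate in a false block is at squared distance 2 from $\theta$. Since the loss is bounded, the risk tends to 2.

(ii) The example uses likelihood peaks of small total mass, as do the classical examples surveyed by Le Cam (1990). Write $N=N_n$ and let $\mathscr X=\{0,1\}\times\{1,\dots,N^2\}$, viewed as two rows. A parameter is a pair $(c,B)$, where $c\in\{0,1\}$ and $B$ is a set of $N$ points of row $1-c$. Give weight 2 to each point of row $c$, weight 8 to each point of $B$, and weight 1 to the remaining points. Divide by $3N^2+7N$ to obtain $P_{c,B}$. Permutations within the rows, together with the interchange of the rows, act transitively.

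The probability of row $c$ tends to $2/3$, and that of $B$ tends to zero. Uniformly in the sets $B$, the squared Hellinger distance tends to zero between parameters with the same $c$, and to $1-2\sqrt2/3$ between parameters with different $c$. Estimate $c$ by the row containing more of $n$ observations, and choose $B$ arbitrarily. The risk of this estimate tends to zero, so $b_n\to0$ by (2.1).

Now suppose that $k_c$ of $N$ observations lie in row $c$. The set $B$ can be chosen to contain all the others, so the likelihood maximized over $B$ is proportional to $2^{k_c}8^{N-k_c}$. Maximum likelihood therefore selects the row with fewer observations. That row is false with probability tending to one, and the assertion follows. □
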